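# LABEL TRANSFER AFTER STRUCTURAL POISONING: AN EXACT TRAINING GAP AT EVERY DEPTH AND A NONLINEAR REMEDY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampled label can identify a poisoned block even though training cannot extend it across that block. This separation was previously proved for networks with one aggregation step, and an optimizer that closes it was known only for a linear model. We remove both restrictions. On a connected 6-regular family with legal, teacher-preserving edge additions, we determine the smallest risk that message-passing networks can reach under permutation-symmetric training. The bound holds in every clean world and at every depth, width and horizon. It covers SGD, Adam, weight decay and early stopping. The excess over the information reference can approach 1/2, and the result extends to every level of the Weisfeiler–Leman hierarchy. From small input weights, one step with a positive-definite preconditioner attains the information reference exactly in nondegenerate smooth networks of any depth. On the previously studied family, we determine the optimal symmetric risk and prove a remedy for ReLU networks with Gaussian initialization.

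## 1 INTRODUCTION

One label can settle the class of many vertices. Whether a trained network makes use of this is a separate matter. Anonymous (2027, Theorem 6.1) separates the two on a connected poisoned graph. There, one-hop networks trained by GD or Adam on an equally weighted hit-role loss stay a constant above the minimax risk, while a preconditioned step closes the gap for a linear model. That paper explicitly leaves repeated aggregation outside its theorem, and its nonlinear remedy is empirical. Its experiments also show stacked GraphSAGE coming close to the minimax risk, which suggests that depth might remove the obstruction.

We show that depth does not remove it in general. Our released graph has a symmetry from the network's point of view that it does not have as a graph. An unrestricted learner can read off the blocks, and a linear model can represent every target. Yet symmetric training cannot orient two oppositely labeled groups of vertices until a label falls in one of them. A preconditioner can supply the missing structure with no change to the architecture.

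Our contributions are the following.

- **Exact gap at every depth.** We find the optimal risk of symmetric training over all message-passing networks, and over their higher-order versions. The bound holds world by world and has no finite-size correction. The gap approaches 50 percentage points, compared with 14.42 in the earlier example (Theorem 5.1).
- **Nonlinear remedy at every depth.** One preconditioned step attains the minimax risk with the same network, loss and initialization. Asymptotically, this includes smooth GraphSAGE networks with fan-in Gaussian initialization (Theorem 5.1, Corollary 5.2).
- **Dimension law.** After a single edit, one label can determine every target while symmetric training has risk of order $\min\{1,d/m\}$, for $d$ features and $m$ labels. This order is the worst possible (Corollary 5.3).
- **Stronger results on the earlier family.** We remove the restrictions on loss weights, regularization and stopping, compute the optimal symmetric risk, and prove a nonlinear remedy (Theorem 6.1).

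## 2 RELATED WORK

**Label coverage and transfer.** The closest work is Anonymous (2027). We take from it the protocol, the coverage calculation, the use of row permutations to obstruct transfer, and the idea of coupling updates through a preconditioner. Its permutation argument needs a single aggregation, because later layers expose unused weight rows to the loss. In our construction those rows may enter the loss and move during training.

**Symmetry of training.** Lower bounds from equivariance go back to Ng (2004). They were developed by Li et al. (2021), Abbe & Boix-Adsera (2022) and Lahoti et al. (2024). Li et al. prove an $\Omega(d)$ versus $O(1)$ separation for permutation-equivariant training of fully connected networks, and their signed one-hot example is an ancestor of our missed-cell calculation. Equivariance alone cannot give our bound, since an optimal decoder for our family is itself invariant under vertex relabeling and feature rotation.

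**Expressivity and learnability.** Weisfeiler–Leman (WL) refinement bounds message passing and higher-order networks (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019). Expressivity alone cannot give our bound either, since our targets are linear in the features. Kiani et al. (2024) prove correlational-query hardness for learning GNNs. Wittig et al. (2026) give covering-number obstructions for expressible invariants at unbounded degree. Our bound concerns labels, allows unlimited computation, and holds at bounded degree. Its higher-order version uses graphs of Fuhlbrück et al. (2021), which build on Cai et al. (1992).

**Graph-aware optimization.** Izadi et al. (2020) and Hadad et al. (2026) adapt the geometry of GNN updates to the graph. Our preconditioner is designed for an exact test-risk guarantee.

## 3 TRANSDUCTIVE MODEL AND SYMMETRIC TRAINING

**Protocol and risk.** A world consists of a clean graph on $N$ vertices, features $X\in\mathbb R^{N\times d}$ and targets $Y_v\in\{\pm1\}$. An attacker adds edges before any label is drawn. The learner sees the released graph, $X$, and the labels on a uniform $m$-subset $S$, where $0\le m<N$. Risk is the expected error fraction on the other $u=N-m$ vertices. A positive score predicts $+1$, and any other score predicts $-1$.

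A vertex set is *hit*, or *covered*, if it meets $S$. Otherwise it is *missed*. Put

$$p_m(Q)=\frac{\binom{N-Q}{m}}{\binom Nm},\qquad \mathcal R(Q)=\frac{N\,p_m(Q)}{2u}.$$

For fixed $Q$, if $N\to\infty$ and $m/N\to\rho\in(0,1)$, then $\mathcal R(Q)\to\frac12(1-\rho)^{Q-1}$.

**Teacher.** Fix $\lambda\in(0,1]$. Let $P_\lambda$ be the row normalization of $A+\lambda I$, where $A$ is the adjacency matrix. An attack is *teacher-preserving* if, in each world, one unit vector $w$ makes $P_\lambda Xw$ predict $Y$ on both the clean and the released graph. We write $M$ for mean aggregation over released neighbors.

**Networks.** Parameters are $\theta=(W,\phi)$, and features enter only through $XW$. Separate self and neighbor matrices are column blocks of $W$. A message-passing network computes

$$z^0=XW,\qquad z_v^{\ell+1}=U_{\ell,\phi}\big(z_v^\ell,\ \{\!\{z^\ell_{v'}:v'\sim v\}\!\},\ \{\!\{z^\ell_{v'}:v'\in V\}\!\}\big),\qquad f_v=z_v^L,\tag{1}$$

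with arbitrary maps $U_{\ell,\phi}$. It is *local* if the last multiset is unused. This form includes GCN, GraphSAGE, GAT and GIN, with residual connections and normalization.

For higher orders we use the bijective $k$-pebble game on two vertex-colored graphs (Hella, 1996). In each round, Spoiler lifts one of $k$ pebble pairs, Duplicator names a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a color-preserving partial isomorphism. Winning corresponds to indistinguishability by $(k-1)$-dimensional WL (Cai et al., 1992; Hella, 1996).

Write $(G,v)\equiv_k(G',v')$ if Duplicator wins with one pair initially on $(v,v')$. A *$k$-variable network* is one whose score, for each $\phi$, depends only on the $\equiv_k$ class of the vertex in the graph colored by the rows of $XW$. By induction on layers, (1) is a 2-variable network.

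**Symmetric training.** Our vertex sets split into *roles* on which labels and scores are constant. The *record* $D$ lists, for each role, its number of sampled vertices and, if it is hit, its label. Let a group $\Gamma$ permute roles and the corresponding rows of the input weights.

A training procedure with random output $\hat\theta$ is *symmetric* if the law of $\hat\theta$ depends on the labeled sample only through $D$, and

$$\hat\theta(\pi D)\overset{d}{=}\pi\hat\theta(D)\qquad(\pi\in\Gamma).\tag{2}$$

The following criterion adapts the standard argument of Li et al. (2021).

**Lemma 3.1** (Standard training is symmetric)**.** *Suppose the score of each role $\alpha$ satisfies*

$$f_{\pi\alpha}(\pi\theta)=f_\alpha(\theta)\qquad(\pi\in\Gamma).\tag{3}$$

*Then a procedure is symmetric under the following conditions.*

1. *Its initial law is $\Gamma$-invariant and independent of the world and sample.*
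2. *Each objective is a weighted sum of pointwise losses on hit roles, plus an invariant penalty. The weights may be random. Their joint law depends only on $D$ and is permuted along with $D$.*
3. *Applying $\pi$ to all earlier iterates and gradients applies $\pi$ to the next iterate and leaves stopping and selection decisions unchanged.*

Independent, identically distributed (iid) input rows that are independent of the other parameters satisfy condition 1. Condition 2 allows ordinary cross-entropy, hit-role weighting, uniform minibatches and random validation splits. Condition 3 allows GD, momentum, Adam, AdamW, Muon, clipping, layerwise learning rates and validation-based stopping.

## 4 A CONNECTED FAMILY WITH HIDDEN SYMMETRY

**The twin ring.** Fix $K,t\ge1$ with $n=Kt\ge3$. Arrange $n$ *cells* in a ring, indexed by $c\in\mathbb Z_n$. Cell $c$ has two roles $(c,+)$ and $(c,-)$, each with $q$ vertices, so $N=2qn$.

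Block $i$ consists of cells $(i-1)t,\dots,it-1$. Its roles of a given sign form a *strand*. A world is specified by $y\in\{\pm1\}^K$. In block $i$, role $(c,s)$ has label and feature

$$Y_{c,s}=s\,y_i,\qquad x_{c,s}=\frac{2e_{c,s}-e_{c,-s}}{\sqrt5}\in\mathbb R^{2n}.$$

**Edges for $k=2$.** Each role is a pentagon on $\mathbb Z_5$, so $q=5$. Join each role $(c,s)$ to each role $(c+1,s')$ by a perfect matching. Use the *straight* matching $j\mapsto j$ if $s=s'$ and $c+1$ is not the first cell of a block. Otherwise use the *twisted* matching $j\mapsto2j$.

The graph is 6-regular. Two straight-matched pentagons form a prism, and two twisted ones form the Petersen graph. These are a familiar pair of graphs that color refinement cannot distinguish.

**Edges for $k\ge3$.** Fuhlbrück et al. (2021, Theorem 4.1) prove the following. For every $q_0$ divisible by 16 with $k\le0.01\sqrt{q_0}$, there are $q_0$-vertex graphs $\Lambda_0,\Lambda_1$ that $k$-dimensional WL does not distinguish, such that $\Lambda_0$ is vertex-transitive and $\Lambda_1$ is not.

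Choose $j_i\in\{1,2,3\}$ so that distinct neighboring blocks get different values. Every $+$ role consists of three copies of $\Lambda_0$. Every $-$ role of block $i$ consists of $j_i$ copies of $\Lambda_1$ and $3-j_i$ copies of $\Lambda_0$. Join consecutive cells completely. Then $q=3q_0=O(k^2)$, and all degrees are below $5q$.

**The attack.** Fix one internal edge in each role. In each block, the clean graph lacks the fixed edge of the negatively labeled role of the first cell. The attacker restores these $K$ edges, so all worlds have the same release. No vertex meets more than one added edge.

**Proposition 4.1** (Legality and observability)**.** *The clean and released graphs are connected, and the attack is teacher-preserving. The clean graph determines all targets, and a linear score $Xw$ realizes each world. The blocks and their strands can be recovered from the released graph and $XX^\top$ by an isomorphism-invariant rule.*

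Let $\pi_c$ exchange the two roles of cell $c$ and the corresponding two rows of $W$. On the twin ring, $\Gamma$ is the group generated by these *swaps*.

**Lemma 4.2** (Hidden symmetry)**.** *On the twin ring for $k$, the scores of every $k$-variable network are constant on roles. They satisfy (3) for every swap, and also for the rotation $(c,s)\mapsto(c+1,s)$.*

Appendix A proves these two statements and Lemma 3.1.

## 5 EXACT TRAINING GAP AND ITS REMOVAL

Define $\chi_i\in\mathbb R^{2n}$ by $\chi_i(c,s)=s$ on block $i$ and $\chi_i=0$ elsewhere. For $\varepsilon>0$, define the positive-definite preconditioner

$$H(\dot W,\dot\phi)=\Big(\varepsilon\dot W+\sum_{i=1}^K\chi_i\chi_i^\top\dot W,\ \ \varepsilon\dot\phi\Big).\tag{4}$$

By Proposition 4.1, it can be computed from the released input alone. We apply it to the logistic loss

$$\mathcal L=\sum_\alpha\omega_\alpha\log(1+e^{-Y_\alpha f_\alpha}).$$

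Here $\omega_\alpha$ is either the number of sampled vertices in role $\alpha$, or the indicator that $\alpha$ is hit.

Call a network *regular at $\phi_0$* if its scores are continuously differentiable near $\theta_*=(0,\phi_0)$, vanish at $\theta_*$, and satisfy

$$g:=\frac{\partial f_{(0,+)}}{\partial W_{(0,+)}}(\theta_*)-\frac{\partial f_{(0,+)}}{\partial W_{(0,-)}}(\theta_*)\ne0.$$

All scores coincide at $\theta_*$ by Lemma 4.2, so an output bias can make them vanish. The condition on $g$ says that the network responds to the difference between the two features of a cell.

**Theorem 5.1** (Exact training gap and a nonlinear remedy)**.** *Fix $k\ge2$ and the twin ring for $k$.*

***(i) Information reference.*** *The randomized minimax risk is $R_{\rm info}=\mathcal R(2qt)$.*

***(ii) Training at every depth.*** *For every $k$-variable network, every symmetric procedure and every world, the risk satisfies*

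$$\boxed{R\ \ge\ R_{\rm cell}:=\mathcal R(2q).}\tag{5}$$

*Equality holds in every world for one GD step on $f=X\xi$ from $\xi=0$. Moreover, given a sample that misses $J\ge1$ cells, every such network and procedure satisfies*

$$\Pr\{\text{at most }q(J-x)\text{ test errors}\}\le e^{-x^2/(2J)}\qquad(x>0).$$

***(iii) Nonlinear intervention.*** *Let a $k$-variable network be regular at $\phi_0$. There is $\eta_0>0$ with the following property. Suppose $0<\eta\le\eta_0$, $0<\varepsilon\le\eta/K$, and every row of $W_0$ has norm at most $\eta^2$. Then, for every world and sample,*

$$\theta_1=\theta_0-\eta H\nabla\mathcal L(\theta_0),\qquad\theta_0=(W_0,\phi_0),$$

*classifies every covered block correctly. If the rows of $W_0$ are also iid and independent of the data, for example $W_0=0$, then the risk equals $R_{\rm info}$ in every world. For a fixed local network that is regular for all $K$, and fixed $t$, the threshold $\eta_0$ can be chosen independently of $K$ and $m$.*

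*Proof sketch.* Swapping a missed cell preserves every observed score and exchanges the two scores in that cell. The two trained scores therefore have the same law, while their targets are opposite. This gives (5).

The same symmetry yields the remedy. At $W=0$, moving the two rows of a cell in opposite directions has no first-order effect on any other cell, at any depth. The preconditioner copies this movement along the block. Appendix B contains the full proof.

**Size of the gap.** Take $k=2$, fix $t$, and let $K\to\infty$ with $m/N\to\rho$. Then

$$R_{\rm cell}-R_{\rm info}\longrightarrow\tfrac12\big[(1-\rho)^9-(1-\rho)^{10t-1}\big].$$

At $\rho=0.01$ and $t=100$, the limit is about 45.7 percentage points. Its supremum is $1/2$, which cannot be exceeded because fair guessing is symmetric. By comparison, the earlier limiting bound $\frac12[(1-\rho)^{q-1}-(1-\rho)^{2q-1}]$, with $q\ge4$, is at most $\frac12\max_{0\le z\le1}z^{3/4}(1-z)<0.152$.

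Fan-in initialization makes the input rows small automatically. The remedy therefore applies to standard networks with explicit step sizes.

**Corollary 5.2** (Stacked GraphSAGE)**.** *Take $k=2$ and fix $t$. Consider full-neighbor mean GraphSAGE of any fixed depth and width, with a $C^1$ activation satisfying $\sigma(0)=0\ne\sigma'(0)$, such as tanh, GELU or SiLU. Initialize the biases to zero and the weights independently from $\mathcal N(0,1/\text{fan-in})$.*

*Every symmetric procedure has risk at least $R_{\rm cell}$. The preconditioned step with $\eta=K^{-1/5}$ and $\varepsilon=\eta/K$ has risk $R_{\rm info}+o(1)$ as $K\to\infty$, uniformly over worlds and $m$.*

The information law of Anonymous (2027) depends on the smaller of the edit budget and the feature dimension. The worst case for symmetric training depends on the dimension alone.

**Corollary 5.3** (Dimension law)**.** *Let $N$ be divisible by 10, $d\ge6$ and $1\le m\le N/30$. The 6-regular ring with $K=1$ admits $d$-dimensional features for which Proposition 4.1 holds, the minimax risk is zero, and every symmetrically trained 2-variable network has risk at least*

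$$\tfrac1{72}\min\{1,d/m\}.$$

*Conversely, on every family realized by a $d$-dimensional teacher, the maximum-margin classifier on $P_\lambda X$ is permutation-equivariant and has risk at most $(d+1)/(m+1)$.*

Appendix C proves both corollaries. It also gives a variant with label-homogeneous blocks and independent bits.

## 6 THE SOURCE–RECEIVER FAMILY

We now return to the family of Anonymous (2027, Section 6.1). Block $i$ has a role $P_i$ of $a$ sources and a role $R_i$ of $b$ receivers, all labeled $y_i$. Thus $N=K(a+b)$. We need only the following description of the released input:

$$(X_v,(MX)_v)=(e_i,0)\ \text{ on }P_i,\qquad (X_v,(MX)_v)=(0,B_i)\ \text{ on }R_i,$$

where the $B_i$ are the rows of an invertible $K\times K$ matrix $B$. The model is $f_v=F_\phi(X_vW_s+(MX)_vW_n)$. The two reference values are

$$R_{\rm info}=\mathcal R(a+b),\qquad R_{\rm role}=\frac{K\{ap_m(a)+bp_m(b)\}}{2u}.$$

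Here $\Gamma$ permutes the source roles together with the rows of $W_s$, so (3) is immediate. Let $\mathcal G$ consist of the receiver entries of $D$ and the unordered multiset of its source entries. Let $T_P$ be the sum of $y_i$ over missed source roles, and $T_R$ the sum over missed receiver roles.

**Theorem 6.1** (Optimal symmetric risk and a ReLU remedy)**.** *Average risks over independent fair signs $y_i$.*

***(i) Exact training value.*** *Every symmetric procedure has risk at least*

$$R_{\rm sym}=R_{\rm role}-\frac{a\,\mathbb E\big|\mathbb E[T_P\mid\mathcal G]\big|+b\,\mathbb E\big|\mathbb E[T_R\mid\mathcal G]\big|}{2u}.$$

*A symmetric procedure with two ReLU units attains this value. Furthermore,*

$$R_{\rm sym}\ge R_{\rm role}-\frac{a\sqrt{K[p_m(a)-p_m(a+b)]}+b\sqrt{K[p_m(b)-p_m(a+b)]}}{2u}.\tag{6}$$

***(ii) Nonlinear intervention.*** *Let $F_\phi(z)=\sigma(z+\beta)\nu+\beta_0$ have width $h$, where $\sigma(z)=\max\{z,\gamma z\}$ and $0\le\gamma\le1$. Use logistic loss with positive weights on hit roles. Stack $W_s$ above $W_n$ to form $W$, and put*

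$$Z=\begin{pmatrix}I&0\\0&B\end{pmatrix},\qquad C=\begin{pmatrix}I&\frac23I\\\frac23I&I\end{pmatrix}.$$

*There are rates $\eta,\varepsilon>0$, chosen from the initial parameters before sampling, such that the step*

$$W_1=W_0-\eta Z^{-1}CZ^{-\top}\nabla_W\mathcal L,\qquad\phi_1=\phi_0-\varepsilon\nabla_\phi\mathcal L$$

*has the following risk.*

- *For $\gamma>0$ and any initial point with $\nu\ne0$, it equals $R_{\rm info}$.*
- *For ReLU, with zero initial biases and independent centered Gaussian weights of any positive variances, it is at most $R_{\rm info}+(3/4)^h$.*

Part (i) implies the earlier nonlinear training bound, whose correction has $p_m(a)$ in place of $p_m(a)-p_m(a+b)$. It also allows unequal loss weights, regularization and adaptive stopping. For the width-32 ReLU model tested in that paper, part (ii) leaves an excess of at most $1.01\times10^{-4}$. Appendix D proves the theorem and shows that a bound for all message-passing networks is impossible on this family.

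## 7 DISCUSSION AND LIMITATIONS

On the twin ring, no increase in depth, width or training time lets symmetric training use a label outside its own cell. At every WL level there is such a family, and the optimizer can supply the structure that the architecture does not see.

The ring uses $2Kt$ feature coordinates, whereas the earlier family uses $K$. By Corollary 5.3, a constant gap requires dimension of order at least $m$. The lower bound excludes node identifiers, per-node randomness such as dropout masks, labels used as inputs, and structural encodings beyond the chosen WL level.

Both preconditioners use the observable block structure, and they give a small learning rate to parameters outside the input layer. The remedy at arbitrary depth operates near zero input weights. It does not cover deep ReLU networks with zero biases, for which our remedy is limited to one hidden layer. All families are constructed, and we make no claim about natural graphs.

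## REPRODUCIBILITY STATEMENT

The results are theoretical, and the appendices contain their proofs. Numerical values are evaluations of the displayed formulas.

## REFERENCES

Emmanuel Abbe and Enric Boix-Adsera. On the non-universality of deep learning: quantifying the cost of symmetry. In *NeurIPS*, 2022.

Anonymous. Learning after structural poisoning: Label coverage and label transfer. Under review at ICLR, 2027.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

Frank Fuhlbrück, Johannes Köbler, Ilia Ponomarenko, and Oleg Verbitsky. The Weisfeiler-Leman algorithm and recognition of graph properties. *Theoretical Computer Science*, 2021. Theorem numbering follows arXiv:2005.08887.

Guy Hadad, Haggai Roitman, Moshe Eliasof, and Bracha Shapira. Module-aware optimization for graph neural networks. arXiv:2611.08379, 2026.

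Lauri Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1):1–19, 1996.

Mohammad Rasool Izadi, Yihao Fang, Robert Stevenson, and Lizhen Lin. Optimization of graph neural networks with natural gradient descent. arXiv:2008.09624, 2020.

Bobak T. Kiani, Thien Le, Hannah Lawrence, Stefanie Jegelka, and Melanie Weber. On the hardness of learning under symmetries. In *ICLR*, 2024.

Aakash Lahoti, Stefani Karp, Ezra Winston, Aarti Singh, and Yuanzhi Li. Role of locality and weight sharing in image-based tasks: A sample complexity separation between CNNs, LCNs, and FCNs. In *ICLR*, 2024.

Zhiyuan Li, Yi Zhang, and Sanjeev Arora. Why are convolutional nets more sample-efficient than fully-connected nets? In *ICLR*, 2021.

Haggai Maron, Heli Ben-Hamu, Hadar Serviansky, and Yaron Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

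Andrew Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

Vladimir Vapnik. *Statistical Learning Theory*. Wiley, 1998.

Solveig Wittig, Antonis Vasileiou, Robert R. Nerem, Timo Stoll, Floris Geerts, Yusu Wang, and Christopher Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

## A CONSTRUCTION AND SYMMETRY

### A.1 Proof of Lemma 3.1

Scores are constant on roles, so the objectives depend on the sample only through $D$. Couple a run on $D$ from $\theta_0$ with a run on $\pi D$ from $\pi\theta_0$, and permute the loss weights accordingly. Conditions 1 and 2 make this a valid coupling.

By (3), corresponding objectives satisfy $\mathcal L'(\pi\theta)=\mathcal L(\theta)$. Since $\pi$ is orthogonal, $\nabla\mathcal L'(\pi\theta)=\pi\nabla\mathcal L(\theta)$. Condition 3 and induction show that each iterate of the second run is the image under $\pi$ of the corresponding iterate of the first. Training and validation losses agree, and both runs select the same step. This proves (2).

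The gradient identity also holds for backpropagation at kinks, provided a fixed derivative convention is used and ties in a maximum are shared equally. Indeed, the computed derivative in a direction $(\dot W,\dot\phi)$ is the output of a network of the same type on the input $(XW,X\dot W)$. It therefore satisfies (3) on both of our families. □

### A.2 Proof of Proposition 4.1

For $k=2$, a pentagon stays connected after one deletion, and the matchings connect all roles. For $k\ge3$, the edges between cells already connect the graph. Each $\Lambda_j$ has an edge, because $\Lambda_0$ and $\Lambda_1$ are nonisomorphic and have equal numbers of vertices and edges. The attack is thus well defined. The position of the missing edge reveals $y_i$.

Put $w_{c,s}=Y_{c,s}/\sqrt{2n}$. Then $\|w\|=1$ and $X_vw=3Y_v/\sqrt{10n}$, so $Xw$ realizes the world. In each adjacent cell, a vertex has equally many neighbors in the two roles, and their contributions cancel. Its other neighbors share its label. Hence, on both graphs,

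$$Y_v(P_\lambda Xw)_v\ge\frac{3\lambda}{(\deg v+\lambda)\sqrt{10n}}>0.$$

Two vertices lie in the same role exactly when their feature inner product is $1$. They lie in opposite roles of one cell exactly when it is $-4/5$.

For $k=2$, a matching is straight exactly when its two roles induce a graph containing a 4-cycle, since the Petersen graph has girth five. Strands are the components formed by straight matchings. Two strands that share cells form a block.

For $k\ge3$, the graphs $\Lambda_0$ and $\Lambda_1$ have different multisets of connected components. The induced graph of a role therefore determines its number of copies of $\Lambda_1$. This identifies the sign of the role and the value $j_i$. Blocks are the maximal arcs of cells on which that value is constant. □

### A.3 Proof of Lemma 4.2

Let $G$ be the released graph. Form $G^\circ$ by making every matching straight when $k=2$, or by replacing every copy of $\Lambda_1$ with $\Lambda_0$ when $k\ge3$. Color both graphs by roles. We first show that each vertex of $G$ is $\equiv_k$-equivalent to a vertex of the same role in $G^\circ$.

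Let $k=2$. In both graphs, a vertex of role $(c,s)$ has two neighbors in its own role and one in each of the four roles $(c\pm1,\pm)$. After Spoiler lifts a pair, at most one pair remains, on vertices $v,v'$ of the same role. Duplicator chooses a role-preserving bijection that maps $v$ to $v'$ and the neighbors of $v$ onto those of $v'$. If no pair remains, any role-preserving bijection works. This maintains a partial isomorphism indefinitely.

Let $k\ge3$. Duplicator wins the game between each copy of $\Lambda_0$ or $\Lambda_1$ in $G$ and the corresponding copy in $G^\circ$. She maintains these games separately and always plays the union of their bijections. Adjacency within a copy is preserved by its own strategy. Adjacency between different copies depends only on roles. She therefore wins, and her first bijection pairs every vertex with an equivalent vertex of the same role.

These strategies preserve every coloring $\mathbf z$ that is constant on roles. In $G^\circ$, the role-preserving automorphisms act transitively on each role, and every swap or rotation $\pi$ is induced by an automorphism. Consequently,

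$$(G,\mathbf z,v)\equiv_k(G,\pi\mathbf z,v')\qquad\text{for all }v\in\alpha,\ v'\in\pi\alpha.\tag{7}$$

Taking $\pi$ to be the identity shows that scores are constant on roles. The color of role $(c,s)$ is $(2W_{c,s}-W_{c,-s})/\sqrt5$, so replacing $W$ by $\pi W$ replaces $\mathbf z$ by $\pi\mathbf z$. Now (7) gives (3). □

## B PROOF OF THEOREM 5.1

### B.1 Information reference

Give the signs $y_i$ independent fair priors. The sign of a missed block is independent of the learner's observation, so each of its $2qt$ vertices is misclassified with probability $1/2$. The Bayes risk is therefore at least $K\cdot2qt\cdot p_m(2qt)/(2u)=\mathcal R(2qt)$.

Conversely, one label determines both strands of its block. Use this on covered blocks, and guess the sign of each missed block fairly. This rule has risk $\mathcal R(2qt)$ in every world.

### B.2 Exact training risk

We use the following observation three times.

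**Lemma B.1.** *Let $\pi$ be the product of the swaps over a set $I$ of missed cells, and suppose (2) and (3) hold for $\pi$. Given the world and sample, the expected number of errors on these cells is exactly $q|I|$.*

*Proof.* Since $\pi D=D$, we have $\hat\theta\overset d=\pi\hat\theta$. For $c\in I$,

$$f_{(c,+)}(\hat\theta)\overset d=f_{(c,+)}(\pi\hat\theta)=f_{(c,-)}(\hat\theta).$$

The two roles have opposite labels, so their error probabilities sum to one. Each contains $q$ test vertices. □

Apply the lemma to all missed cells. Their expected number is $np_m(2q)$, so the risk is at least $qnp_m(2q)/u=R_{\rm cell}$.

For the tail bound, let $\pi$ swap each of the $J$ missed cells independently with probability $1/2$, independently of $\hat\theta$. Then $\pi\hat\theta\overset d=\hat\theta$. Condition on $\hat\theta$, and let $E_c$ be its number of errors in cell $c$. By (3), the error counts of $\pi\hat\theta$ in the missed cells are independent. Each equals $E_c$ or $2q-E_c$ with equal probability, so it lies in $[0,2q]$ and has mean $q$. Hoeffding's inequality gives the bound $e^{-x^2/(2J)}$.

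For equality, one GD step on $f=X\xi$ gives $\xi=\frac\eta2\sum_\alpha\omega_\alpha Y_\alpha x_\alpha$. Therefore

$$Y_{c,s}f_{(c,s)}=\tfrac\eta2\big(\omega_{c,s}+\tfrac45\omega_{c,-s}\big).$$

This is positive on every hit cell. On a missed cell both scores vanish, which gives exactly $q$ errors.

### B.3 The preconditioned step

**Derivative at zero.** Let $\alpha=(c,s)$. For $c'\ne c$, Lemma 4.2 gives $f_\alpha(\pi_{c'}\theta)=f_\alpha(\theta)$. The point $\theta_*$ is fixed by $\pi_{c'}$, so the derivatives of $f_\alpha$ there with respect to rows $(c',+)$ and $(c',-)$ are equal.

For $c'=c$, the rotation and the swap $\pi_c$ show that the difference of these two derivatives is $sg$. Treating $g$ as a row vector, we obtain

$$\chi_i^\top\nabla_Wf_\alpha(\theta_*)=\chi_i(\alpha)\,g\qquad\text{for all }i,\alpha.\tag{8}$$

**Expansion of the step.** Measure parameters by the maximum of $\|\phi\|$ and the row norms of $W$. First fix $K$. All estimates below are as $\eta\to0$. They are uniform over the finitely many worlds, samples and roles, and over admissible $W_0$ and $\varepsilon$.

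Let $\Omega_i$ be the sum of $\omega_\alpha$ over block $i$. Then $\Omega_i\le2qt$, and $\Omega_i\ge1$ if the block is covered. Put

$$\psi_i=-\chi_i^\top\nabla_W\mathcal L(\theta_0)=\sum_\alpha\frac{\omega_\alpha Y_\alpha}{1+e^{Y_\alpha f_\alpha(\theta_0)}}\,\chi_i^\top\nabla_Wf_\alpha(\theta_0).\tag{9}$$

We have $\|\theta_0-\theta_*\|\le\eta^2$, and $Y_\alpha=y_i\chi_i(\alpha)$ on block $i$. Continuity and (8) give

$$\psi_i=\tfrac12\Omega_iy_ig+o(1).$$

Also $\|\nabla\mathcal L(\theta_0)\|=O(K)$, so $\eta\varepsilon\nabla\mathcal L(\theta_0)=O(\eta^2)$. The vectors $\chi_i$ have disjoint supports. Hence (4) yields

$$\theta_1-\theta_*=\frac\eta2\Big(\sum_i\Omega_iy_i\chi_ig,\ 0\Big)+o(\eta).$$

Expand $f_\alpha$ at $\theta_*$ and use (8) again. For $\alpha$ in block $i$,

$$Y_\alpha f_\alpha(\theta_1)=\frac\eta2\,\Omega_i\|g\|^2+o(\eta).\tag{10}$$

Since $g\ne0$, this is positive on all covered blocks once $\eta$ is small enough.

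**Missed blocks.** Let $\pi$ swap all cells of block $i$. It sends $\chi_i$ to $-\chi_i$ and fixes every other $\chi_j$, so it commutes with $H$. If the rows of $W_0$ are iid, Lemma 3.1 shows that the step satisfies (2) for $\pi$. By Lemma B.1, the expected error on a missed block is exactly half its size, in every world. The risk is therefore $R_{\rm info}$.

**Uniformity for local networks.** Suppose the network is local of depth $L$, and $n>2L$. The number of neighbors that a vertex has in its own role, and in each role of an adjacent cell, does not depend on the vertex or on $K$. By (1), each score is then one fixed function of $\phi$ and the $4L+2$ rows within $L$ cells of the vertex. Each row affects at most $4L+2$ role scores.

It follows that $g$, the gradient bounds, the modulus of continuity of each gradient and each Taylor remainder are independent of $K$. The sum (9) has at most $2t+4L$ nonzero terms. The bound $\|\nabla\mathcal L\|=O(K)$ has a uniform constant, because there are $2Kt$ roles. Thus (10) holds uniformly in $K$. The finitely many $K$ with $n\le2L$ are handled by decreasing $\eta_0$. □

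## C PROOFS OF THE COROLLARIES

### C.1 Proof of Corollary 5.2

The network has width $h$ and computes

$$z^1=\sigma(XW_s+MXW_n+\beta_1),\qquad z^\ell=\sigma(z^{\ell-1}W_s^\ell+Mz^{\ell-1}W_n^\ell+\beta_\ell),\qquad f=z^L\nu+\beta_0.$$

It is local, so the lower bound is (5). At $W=[W_s,W_n]=0$, all preactivations and scores vanish.

Let $\delta=e_{c,+}-e_{c,-}$. As functions on roles, $X\delta=3\delta/\sqrt5$ and $M\delta=\delta/3$. For row vectors $\xi,\zeta$, the derivative of $f$ in the direction $(\dot W_s,\dot W_n)=(\delta\xi,\delta\zeta)$ is therefore

$$\frac3{\sqrt5}\,\sigma'(0)^L\,\delta\,\Big(\xi+\frac\zeta3\Big)\prod_{\ell=2}^L\Big(W_s^\ell+\frac13W_n^\ell\Big)\nu.$$

Almost surely, the square matrices in the product are invertible and $\nu\ne0$. The network is thus almost surely regular for all $K$. The law of $\phi_0$ does not depend on $K$, so $\Pr\{K^{-1/5}>\eta_0(\phi_0)\}\to0$.

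The matrix $W_0$ has $2hd$ entries of variance $1/d$, where $d=2Kt$. A union bound gives

$$\Pr\{\text{some row of }W_0\text{ has norm above }\eta^2\}\le4hd\,e^{-d\eta^4/(4h)}\longrightarrow0,$$

because $d\eta^4=2tK^{1/5}$. Neither exceptional event involves the world or the sample. Outside them, all covered blocks are correct. Missed blocks contribute exactly $R_{\rm info}$ by the symmetry argument of Section B.3. □

### C.2 Proof of Corollary 5.3

**Construction.** Put $n=N/10$, $t'=\lfloor n/(3m)\rfloor\ge1$ and $J=\min\{\lfloor d/2\rfloor-1,2m\}\ge2$. Then $Jt'\le2n/3$. Starting at cell $0$, divide the ring into $J$ intervals of $t'$ cells and one remaining interval.

Give every role of sign $s$ in interval $j$ the feature $(2e_{j,s}-e_{j,-s})/\sqrt5$. This uses $2(J+1)\le d$ coordinates. The teacher calculation of Section A.2 applies with $w_{j,s}=sy_1/\sqrt{2(J+1)}$.

There are at least three intervals, so adjacent equal-feature classes are joined by a single matching. Its endpoints induce a prism or a Petersen graph, and the strands remain observable. One label determines the world, so the minimax risk is zero.

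**Lower bound.** The group $\Gamma$ is now generated by the maps that exchange rows $(j,+)$ and $(j,-)$ and swap all cells of interval $j$. They satisfy (3) by (7). Each of the first $J$ intervals has $Q=10t'$ vertices, and

$$\frac N{6m}\le Q\le\frac N{3m},\qquad p_m(Q)\ge1-\frac{mQ}N\ge\frac23.$$

For $d\ge6$ we have $\lfloor d/2\rfloor-1\ge d/4$. Lemma B.1 now gives

$$R\ge\frac{JQ\,p_m(Q)}{2u}\ge\frac J{18m}\ge\frac1{72}\min\{1,d/m\}.$$

**Upper bound.** This is the classical leave-one-out argument (Vapnik, 1998). The vectors $\tilde x_v=((P_\lambda X)_v,1)\in\mathbb R^{d+1}$ are strictly separable. Choose the minimum-norm $w$ with $Y_v\langle\tilde x_v,w\rangle\ge1$ on the sample. The solution is unique, so this rule is equivariant.

On any $m+1$ vertices, the optimality conditions and Carathéodory's theorem express the solution as a conic combination of at most $d+1$ active vectors $Y_v\tilde x_v$. Deleting any other vertex leaves the solution unchanged, so that vertex is still classified correctly. A uniform sample together with a uniform test vertex is a uniform $(m+1)$-set with a uniformly chosen element held out. Hence the risk is at most $(d+1)/(m+1)$. □

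### C.3 Label-homogeneous blocks

Opposite labels on paired strands give an exact formula, but a gap remains without them. Take $k=2$ and $t\ge3$, and give each of the $2K$ strands its own bit. Let the clean graph lack one pentagon edge in the second cell of each negative strand.

The role features are linearly independent, so some unit $w$ makes $Xw$ a positive multiple of $Y$. In units of that multiple, the signed teacher numerator is at least $\lambda+2+1-3>0$ in an end cell. It is at least $\lambda+1+2-2>0$ in an inner cell. The attack is therefore teacher-preserving, and the argument of Section B.1 gives minimax risk $\mathcal R(5t)$.

Lemma B.1 applies to every missed cell whose two strands disagree. Symmetric training thus has worst-world risk at least $R_{\rm cell}$ and fair-prior risk at least $R_{\rm cell}/2$.

## D PROOF OF THEOREM 6.1

### D.1 Optimal symmetric risk

Let $\mu_\alpha(D)\in[-1,1]$ be the expected predicted sign on role $\alpha$. Given the world and $D$, a vertex of role $\alpha$ in block $i$ is misclassified with probability $(1-y_i\mu_\alpha(D))/2$. By (2) and (3), $\mu_{\pi\alpha}(\pi D)=\mu_\alpha(D)$. Two records have the same value of $\mathcal G$ exactly when they lie in the same $\Gamma$-orbit.

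**Missed sources.** Exchanging two missed source roles fixes $D$, so all of them have a common value $\mu_P(D)$. This value is $\Gamma$-invariant and hence a function of $\mathcal G$. The expected number of errors on missed sources is

$$\frac a2\big(Kp_m(a)-\mathbb E[\mu_PT_P]\big)\ge\frac a2\Big(Kp_m(a)-\mathbb E\big|\mathbb E[T_P\mid\mathcal G]\big|\Big).$$

**Missed receivers.** Each $\mu_{R_i}$ is a function of $\mathcal G$, and so is the set $I$ of missed receiver roles. The joint law of signs and sample counts is invariant under exchanging two whole blocks. If both blocks are in $I$, this exchange fixes $\mathcal G$. Thus $\mathbb E[y_i\mid\mathcal G]$ takes the same value for all $i\in I$, and

$$\mathbb E\sum_{i\in I}y_i\mu_{R_i}\le\mathbb E\sum_{i\in I}\big|\mathbb E[y_i\mid\mathcal G]\big|=\mathbb E\big|\mathbb E[T_R\mid\mathcal G]\big|.$$

The expected number of errors on missed receivers is therefore at least $\frac b2\big(Kp_m(b)-\mathbb E|\mathbb E[T_R\mid\mathcal G]|\big)$. Adding the two counts and dividing by $u$ gives $R_{\rm sym}$.

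**Attainment.** Predict the observed label on each hit role. Predict the sign of $\mathbb E[T_P\mid\mathcal G]$ on missed sources and the sign of $\mathbb E[T_R\mid\mathcal G]$ on missed receivers. Use $+1$ for ties and for values of $\mathcal G$ of probability zero. This rule makes every inequality above an equality and makes no other errors.

Let $\xi,\zeta\in\{\pm1\}^K$ be its source and receiver predictions. They are realized by $W_s=(\xi,-\xi)$, $W_n=(B^{-1}\zeta,-B^{-1}\zeta)$, ReLU head $(1,-1)$ and zero biases. These parameters satisfy (2).

**Explicit bound.** The conditional expectation $\mathbb E[T_P\mid D]$ is the sum of $y_i$ over blocks whose source role is missed and whose receiver role is hit. The signs are independent of each other and of $S$, so its second moment is $K[p_m(a)-p_m(a+b)]$. Since $\mathcal G$ is a function of $D$, Jensen's inequality bounds $\mathbb E|\mathbb E[T_P\mid\mathcal G]|$ by the square root of this quantity. The same argument applies to $T_R$ and proves (6).

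### D.2 The nonlinear step

The matrix $Z^{-1}CZ^{-\top}$ is positive definite. The preactivations of the $2K$ roles are the rows of $z=ZW+\mathbf 1\beta$, so $\nabla_W\mathcal L=Z^\top\nabla_z\mathcal L$. First set $\varepsilon=0$. The step then changes $z$ by $-\eta C\nabla_z\mathcal L$.

Use any convention $\sigma'(0)\in[\gamma,1]$. For a role $\alpha$ in block $i$,

$$-\partial\mathcal L/\partial z_{\alpha j}=\kappa_\alpha\,y_i\nu_j\,\sigma'(z_{\alpha j}),$$

where $\kappa_\alpha>0$ if $\alpha$ is hit and $\kappa_\alpha=0$ otherwise. Let $\bar\alpha$ be the other role of the block, and put

$$\tau_{\alpha j}=\kappa_\alpha\sigma'(z_{\alpha j})+\tfrac23\kappa_{\bar\alpha}\sigma'(z_{\bar\alpha j})\ge0.$$

After the step,

$$y_if_\alpha=y_i\beta_0+\sum_{j=1}^hy_i\nu_j\,\sigma\big(z_{\alpha j}+\eta\,y_i\nu_j\tau_{\alpha j}\big).\tag{11}$$

Because $\sigma$ is nondecreasing, every summand is nondecreasing in $\eta$. Call the block *good* if, for each of its two roles, some summand tends to $+\infty$ with $\eta$.

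There are finitely many worlds and samples. One value of $\eta$, chosen from the initial parameters, therefore makes (11) positive on every good block in all of them. The scores are continuous in $\phi$, so the same holds for some $\varepsilon>0$.

Suppose $\gamma>0$. On a covered block every $\tau_{\alpha j}$ is positive, and $\sigma$ is unbounded in both directions. Any $j$ with $\nu_j\ne0$ shows that the block is good.

Suppose $\gamma=0$. Fix the world and sample, and choose a hit role $\alpha$ of a covered block. If some $j$ has $y_i\nu_j>0$ and $z_{\alpha j}>0$, then $\tau_{\alpha j}$ and $\tau_{\bar\alpha j}$ are both positive, and the block is good. Under the stated initialization, these events are independent across $j$ and have probability $1/4$ each. A covered test vertex is therefore misclassified with probability at most $(3/4)^h$.

In both cases, the step does not depend on the sign of a missed block. Missed blocks thus contribute exactly $R_{\rm info}$ under the prior. □

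### D.3 Why a different family is needed for Theorem 5.1

On the source–receiver family, consider the tied local network $f=(X+MX)\xi$. Take one ordinary GD step of size two from zero on the hit-role loss. The resulting scores are those of Anonymous (2027, Appendix C.4), with coupling coefficient $1$ in place of $2/3$.

At coefficient $1$, the four signed-score bounds in Table 16 of that paper are at least $4/5$, $3/5$, $2/25$ and $6/25$. This network therefore classifies every covered block correctly under ordinary GD. No positive gap can hold for all message-passing networks on that family.
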